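# Approximations for Fault-Tolerant Bottleneck Steiner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless network must contain $n$ given stations, may contain $k$ more, and must stay connected when any one station fails. The aim is to minimize the longest link. We show that, unless $P=NP$, the best possible performance ratio for this problem is exactly 2 in the Euclidean plane and in every other $\ell_p$ plane. The algorithm works in any normed space and runs in time polynomial in $n$ and $k$. We also consider arbitrary vertex-connectivity requirements between pairs of terminals, with stations chosen from priced sites in a finite metric space. For this problem we obtain performance ratio 800, whatever the requirements, without exceeding the budget.

**Key Words.** Steiner network, Vertex connectivity, Wireless communication.

## 1. Introduction

A *Steiner network* on a set $P$ of terminals is a graph whose vertices are points of the underlying space and include $P$. Its other vertices are *Steiner points*, and its *bottleneck* is the length of its longest edge. The terminals are distinct points, but a Steiner point may share its location with another vertex. A network is *2-connected* if it stays connected after any one vertex is deleted.

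Wang and Du [16] studied the choice of at most $k$ Steiner points that minimizes the bottleneck of a tree. They gave a ratio-2 algorithm, and lower bounds of 2 in the rectilinear plane and $\sqrt2$ in the Euclidean plane. A wireless network built as a tree, however, can be broken by a single failure. This leads to the *bottleneck 2-connected Steiner network problem* of Brazil, Ras, and Thomas [1], [2]: Given $n\ge3$ terminals and an integer $k$, find a 2-connected Steiner network with at most $k$ Steiner points and minimum bottleneck. Brazil, Ras, Thomas, and Xu [3] proved a lower bound of $2^{1/p}$ on the ratio in the $\ell_p$ plane. They asked whether the algorithm for trees has an analogue for this problem.

We answer this question and determine the best ratio. We prove that

- (a) if $P\ne NP$, no ratio below 2 is possible in any $\ell_p$ plane, $1\le p\le\infty$;
- (b) ratio 2 is achievable in every normed space, in time polynomial in $n$ and $k$;
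- (c) in finite metric spaces, an absolute constant ratio is achievable for arbitrary pairwise vertex-connectivity requirements and arbitrary site costs.

## 2. Lower Bounds

**THEOREM 1.** *Let $1\le p\le\infty$. Unless $P=NP$, the bottleneck 2-connected Steiner network problem in the $\ell_p$ plane has no polynomial-time approximation with performance ratio less than 2, even when $k\le n$.*

**PROOF.** It is NP-complete to decide whether a finite induced subgraph $H$ of the integer grid has a Hamiltonian cycle [11]. Let $H$ have $k\ge3$ vertices. Replace each vertex $v$ by a *cross*, made of the terminals $20v+(i/2,0)$ and $20v+(0,i/2)$ for integers $|i|\le18$. Each edge of $H$ becomes a *gap* of length 2 between the tips of two crosses.

The edges of length at most 1 make each cross 2-connected. If $H$ has a Hamiltonian cycle, put a Steiner point in the middle of each of its $k$ gaps. This gives a 2-connected network with bottleneck 1.

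Now take any feasible network with bottleneck less than 2. No edge joins two crosses, so each cross has at least two Steiner neighbors. Suppose that a Steiner point has neighbors in two crosses. These neighbors are less than 4 apart, so they lie on the two arms facing one gap. By convexity, the Steiner point is within 2 of the middle of that gap. The middles of different gaps are at least 10 apart, so no Steiner point has neighbors in three crosses.

By counting, each Steiner point joins exactly two crosses, and each cross has exactly two Steiner neighbors. Steiner points at different gaps are not adjacent. The gaps used therefore form a connected 2-regular spanning multigraph of $H$, which is a Hamiltonian cycle. So the optimum is at most 1 if $H$ is Hamiltonian, and at least 2 otherwise. □

## 3. A 2-Approximation Algorithm

The algorithm solves a directed problem on the terminals, and then saves Steiner points by using some links in both directions. The analysis charges a dual solution of the directed problem to the Steiner points of an optimal network.

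Let $d$ denote distance, scaled so that a trial value of the optimum equals 1. A *link* between terminals $u$ and $w$ is the segment $uw$, evenly divided by
$$\kappa(u,w)=\lceil d(u,w)/2\rceil-1$$
Steiner points. Its edges have length at most 2. If some two terminals are within distance 2, let $R$ consist of two such terminals. Otherwise let $R$ consist of any one terminal. We call the elements of $R$ *roots* and put $\eta=2-|R|$.

An *arc* $uw$ goes from $u\in P\setminus R$ to another terminal $w$ and costs $\kappa(u,w)$. A *cut* is a pair $b=(A_b,X_b)$ with
$$\emptyset\ne A_b\subseteq P\setminus R,\qquad X_b\subseteq P\setminus A_b,\qquad |X_b|\le1,\qquad X_b\ne R.$$
Its *inner set* is $A_b$ and its *value* is $2-|X_b|$. If $X_b=\{t_b\}$, we call $t_b$ the *pivot* of $b$. If $X_b=\emptyset$, we call $b$ *plain*. The arc $uw$ *leaves* $b$ if $u\in A_b$ and $w\notin A_b\cup X_b$.

A multiset $D$ of arcs is *feasible* if each cut $b$ is left by at least $2-|X_b|$ arcs. By Menger's theorem, this says that each $t\in P\setminus R$ has a *fan*. A fan is a pair of arc-disjoint directed paths from $t$ to $R$ that share only $t$ and, when $|R|=1$, the root. A *packing* is a multiset of cuts such that each arc $uw$ leaves at most $\kappa(u,w)$ of them. Its value is the sum of their values.

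We use the following result of Frank and Tardos [7], in the form given by Frank [6]. A system that requires arcs to cover an intersecting supermodular function on pairs of nested sets is totally dual integral, and it can be solved as a submodular flow problem. The function $2-|X|$ on the pairs $(A,A\cup X)$ is of this kind. Hence:

*The minimum cost of a feasible multiset equals the maximum value of a packing, and an optimal solution of each kind can be found in polynomial time.*

Say that $b$ is *nested* in $e$ if $A_b\subseteq A_e$ and $A_b\cup X_b\subseteq A_e\cup X_e$.

**LEMMA 2.** *A packing of value $y$ can be changed, in time polynomial in $n$ and $y$, into a packing of value $y$ with these properties:*

(i) *If the inner sets of two members meet, one member is nested in the other.*

(ii) *No two members $b,e$ with disjoint inner sets have $t_b\in A_e$ and $t_e\in A_b$.*

**PROOF.** If two members violate (i), replace their pairs $(A,A\cup X)$ by the componentwise intersection and union, and discard a resulting pair if its value is 0. If two members violate (ii), replace them by $(A_b\cup A_e,\emptyset)$. Both steps preserve the value, and neither increases the number of members that an arc leaves. Each step either reduces the number of members, or keeps it and increases $\sum_b(2|A_b|+|X_b|)^2$. There are at most $y$ members. □

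Fix an optimal $D$ and an optimal packing $\mathcal Y$, of value $y$, as in Lemma 2. Order the members by nesting, with equal copies ordered arbitrarily. This order $<$ is a forest, and incomparable members have disjoint inner sets.

Let $C$ be the set of terminals $t$ such that

- $(\{t\},\emptyset)$ is a member, and
- some member $b_t$ with pivot $t$ satisfies $b_t<e$ for every member $e$ that has a pivot and has $t\in A_e$.

**LEMMA 3.** *From $D$ and $\mathcal Y$ we can construct a 2-connected network with bottleneck at most 2 and at most $y-|C|+\eta$ Steiner points.*

**PROOF.** We first describe an exchange. Suppose that a feasible multiset contains an arc $ut$ with $t\notin R$. Take a fan of $t$, and a path from $u$ to $R$ that avoids $t$. Start with a new arc $tu$, follow that path until it first meets the fan, and continue along the fan. This path and the other path of the fan form a new fan of $t$. So we may replace the arcs out of $t$ by $tu$ and just one of the old arcs. Cuts with $t$ in the inner set are satisfied by the new fan, and other cuts are unaffected.

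We make one exchange at each $t\in C$, in an order consistent with the order of the members $b_t$. If $t'\in C\cap A_{b_t}$, then $b_{t'}<b_t$, so $t'$ comes before $t$. At $t$ we use an arc $ut$ with $u\in A_{b_t}$.

Such an arc exists. By complementary slackness, exactly one arc initially leaves $b_t$. An earlier exchange at $t'\in A_{b_t}$ adds only an arc into $A_{b_{t'}}\subseteq A_{b_t}$. Thus at most one arc leaves $b_t$, while at least two leave $(A_{b_t},\emptyset)$. Hence some arc $ut$ has $u\in A_{b_t}$, and it is an original arc. It is never removed, because no later exchange is made at $u$.

Each exchange removes an original arc out of $t$. This arc costs at least 1, since it leaves the member $(\{t\},\emptyset)$. So the surviving original arcs cost at most $y-|C|$. Build a link for each of them. Every new arc is the reverse of one of these and needs no link of its own. If $|R|=2$, join the roots. If $|R|=1$, put a Steiner point at the root and join it to the root and to all neighbors of the root.

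The fans, together with this last step, show that deleting a terminal leaves the network connected. Each end of a link is a root, or has a fan in which at most one path uses that link. So deleting a Steiner point of a link also leaves the network connected. The same is clear for the copy of the root. □

It remains to bound $y-|C|+\eta$. **Until the end of Lemma 9, $G$ is a 2-connected graph consisting of $P$ and $s$ Steiner points, and its graph distance $\delta$ satisfies $d(u,w)\le\delta(u,w)$ for all terminals $u,w$.**

If $|R|=1$, let $\sigma$ be the root. Otherwise add a vertex $\sigma$ adjacent to both roots. The added vertex serves only as an end of paths; distances and the balls $B(u,r)=\{x:\delta(u,x)\le r\}$ still refer to $G$. Each terminal outside $R$ has two internally disjoint paths to $\sigma$.

For a member $b$ and $u\in A_b$, let $\rho_b(u)$ be the number of members $c\le b$ with $u\in A_c$. The packing condition gives
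$$\delta(u,w)\ge d(u,w)>2\rho_b(u)\qquad\text{for all } w\in P\setminus(A_b\cup X_b).\tag{1}$$
Define
$$Z_b=\bigcup_{u\in A_b}B(u,\rho_b(u)),\qquad Z_b^\circ=\bigcup_{u\in A_b}B(u,\rho_b(u)-1),\qquad L_b=Z_b\setminus Z_b^\circ .$$
We call $L_b$ the *layer* of $b$.

By (1), all terminals in $Z_b$ belong to $A_b\cup X_b$, and $\sigma\notin Z_b$. No root lies in $Z_b^\circ$. Otherwise that root would be the pivot, and the other root would be within $d$-distance $\rho_b(u)+1$ of some $u\in A_b$, contrary to (1). Hence all neighbors of $Z_b^\circ$ lie in $Z_b$, and $L_b$ separates $Z_b^\circ$ from $\sigma$. In particular $|L_b|\ge2$.

If $c<b$, then $Z_c\subseteq Z_b^\circ$, so their layers are disjoint. The difficulty is that the layers of incomparable members can overlap. Write $b\to e$ if $b$ and $e$ are incomparable and $t_b\in A_e$. In that case Lemma 2(ii) excludes $e\to b$. It follows that $A_b\cap Z_e=\emptyset$ and that $L_e\cap Z_b$ contains no terminal.

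**LEMMA 4.** *If $b,e$ are incomparable and $Z_b$ meets $Z_e$, then $b\to e$ or $e\to b$. If $b\to e$ and $B(u,\rho_b(u))$ meets $B(w,\rho_e(w))$, where $u\in A_b$ and $w\in A_e$, then $w=t_b$ and $\rho_b(u)>\rho_e(w)$. No vertex lies in the sets $Z$ of three pairwise incomparable members.*

**PROOF.** Suppose that the two balls meet. If $\rho_b(u)\ge\rho_e(w)$, then $\delta(u,w)\le2\rho_b(u)$, so $w=t_b$ by (1). Likewise, $\rho_e(w)\ge\rho_b(u)$ implies $u=t_e$. This proves the first two statements. If balls of three pairwise incomparable members had a common vertex, the member with the largest of these balls would have its pivot in both other inner sets. □

Thus a vertex lies in at most two layers. Also, if $b\to e$, a vertex of $Z_b$ lies in $L_e$ exactly when its distance from $t_b$ is $\rho_e(t_b)$.

We single out one kind of overlap. A plain member $S$ is *pinched* by an incomparable member $b$ if $|L_S|=2$, $L_S\subseteq L_b$, and $L_S$ separates $Z_b^\circ$ from $\sigma$. In this case $b\to S$.

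Let $e$ have a pivot. A *gate* of $e$ is a layer $L_S$ such that $S<e$, $|A_S|=1$, and $S$ is pinched by a member incomparable with $e$. The *pocket* of this gate consists of the other vertices that it separates from $\sigma$. A connected set that avoids the gate lies wholly inside or wholly outside the pocket.

Let $L_e^*$ be $L_e$ with all pockets of $e$ removed. Since the gates lie in $Z_e^\circ$, we have two facts.

- On any path from $Z_e$ to $\sigma$, the last vertex in $Z_e$ belongs to $L_e^*$. In particular $|L_e^*|\ge2$.
- A path from $A_e$ stays in $Z_e^\circ$ and the pockets of $e$ until it first meets $L_e^*$.

**LEMMA 5.**

(a) *Let $S$ be pinched by $b$, and let $c$ be incomparable with $S$. If $Z_c$ meets $L_S$, then $c\ge b$. If $Z_c^\circ$ meets $L_S$, then $c>b$.*

(b) *Distinct pinched members have distinct inner sets.*

(c) *If $b\to e$, then $Z_e$ avoids every gate of $b$.*

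**PROOF.** (a) By Lemma 4, $c$ is comparable with $b$. Both claims now follow from $L_S\subseteq L_b$.

(b) Suppose that $S<S'$ have the same inner set and are pinched by $b$ and $b'$. Then $b\to S'$. A ball of $b$ that meets $L_S$ has its center outside $Z_{S'}$ and reaches $Z_{S'}^\circ$. So $Z_b^\circ$ meets $L_{S'}$. By (a), $b>b'$, and hence $L_{S'}\subseteq Z_b^\circ$. But some vertex of $L_{S'}$ reaches $\sigma$ without entering $Z_{S'}^\circ\supseteq L_S$. Thus $L_S$ does not separate $Z_b^\circ$ from $\sigma$, a contradiction.

(c) Let $L_S$ be a gate of $b$, with $S$ pinched by $a$. Then $a\to b$, and $e$ is incomparable with $S$. If $e\le a$, then $b\to a$. If $e>a$, then $t_a$ is the pivot of $e$, so $e\to b$. Both are impossible. Hence $e,a,S$ are pairwise incomparable, and Lemma 4 applies. □

We now distribute the Steiner points among the members. Let $b$ have a pivot. The members $e$ with $b\to e$ form a chain, possibly empty, on which $\rho_e(t_b)$ takes the values $1,2,\dots$. If $L_b^*\subseteq Z_e$ for some such $e$, choose the least one. By Lemma 4, a vertex of $L_b^*$ farthest from $t_b$ is a Steiner point of $L_e$. We fix one such vertex and say that $b$ *takes* it from $e$. If there is no such $e$, then $b$ takes nothing.

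A Steiner point in exactly one layer is *owned* by the member with that layer. A Steiner point in $L_b\cap L_e$, where $b\to e$, is owned by $b$ if $b$ takes it, and by $e$ otherwise. By Lemma 4:
$$\text{If } b\to e,\text{ each vertex of } L_e\cap Z_b \text{ is owned by } e \text{ unless some } c\le b \text{ takes it.}\tag{2}$$

**LEMMA 6.**

(a) *If $b\to e$ and $L_b^*\subseteq Z_e$, then $e$ owns a vertex of $Z_b$.*

(b) *Suppose that $e$ has a pivot and a vertex of $L_e^*$ is taken from $e$. Then $e$ owns a vertex of $L_e^*\cap Z_b$ for some $b$ that takes from $e$.*

(c) *Every member $e$ with a pivot owns a vertex of $L_e^*$.*

**PROOF.** (a) Put $t=t_b$ and $K=B(t,\rho_e(t))$. By Lemma 4, $K$ contains $L_b^*$. By Lemma 5(c), $K$ avoids the gates of $b$, so it also avoids their pockets.

Take any $u\in A_b$ and two internally disjoint paths from $u$ to $\sigma$. Call the first vertex in $K$ on each path its *entry*. An entry has distance exactly $\rho_e(t)$ from $t$. It comes no later than the first vertex in $L_b^*$ and lies in no pocket of $b$, so it belongs to $Z_b$. Thus the entries are two vertices of $L_e\cap Z_b$.

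If no $c\le b$ takes from $e$, apply (2). Otherwise choose a minimal such $c$. The same argument gives two vertices of $L_e\cap Z_c$, and at most one of them is taken.

(b) Let $b$ be minimal among the members that take a vertex of $L_e^*$ from $e$. Say it takes $z\in B(u,\rho_b(u))$, where $u\in A_b$. Define $t$ and $K$ as above. By (2), it suffices to find two vertices of $L_e^*\cap Z_b$.

*Case 1: $u$ lies in no pocket of $e$.* We show that both entries of the paths from $u$ lie in $L_e^*$. Suppose that an entry $q$ lies in the pocket of a gate $L_S$ of $e$. Its path meets some $x\in L_S$ before $q$. Since $Z_b\cap Z_e\subseteq K$, we have $x\notin Z_b$, so $x$ lies in a pocket of $b$. The single ball $Z_S\subseteq Z_e$ avoids the gates of $b$, so it lies wholly in this pocket. But $q$ is outside this pocket and its gate. Hence $q$ reaches $\sigma$ without meeting $L_S$, a contradiction.

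*Case 2: $u$ lies in the pocket of a gate $L_S$ of $e$.* Let $a$ pinch $S$. A shortest path from $u$ to $z$ meets some $x\in L_S$, so $Z_b$ meets this gate. By Lemma 5(a), $b\ge a$. The terminal $t_a\in A_e$ must therefore be the pivot of $b$, so $A_S=\{t\}$.

Put $h=\rho_e(t)-\rho_S(t)\ge1$. Then $\delta(x,z)\ge h$, and so $1\le\delta(u,x)\le\rho_b(u)-h$. Let $c<b$ be the member with $\rho_c(u)=\rho_b(u)-h$. Since $x\in Z_c$, Lemma 5(a) gives $c\ge a$, and thus $L_S\subseteq Z_c$. As $b$ is $h$ steps above $c$, the set $Z_b$ contains every vertex within $h$ of $L_S$. Hence $K\subseteq Z_S\cup Z_b$.

By Lemma 5(b), any other gate of $e$ surrounds a terminal different from $t$. The argument just given shows that $Z_b$ avoids such a gate, and Lemma 4 shows that $Z_S$ avoids it. Since $K$ is connected and contains $z$, it avoids all other pockets of $e$.

Take two internally disjoint paths from $t$ to $\sigma$, and the last vertex in $K$ on each. These two vertices have distance $\rho_e(t)$ from $t$, so they lie in $Z_b$ and hence in $L_e$. They reach $\sigma$ without meeting $L_S$. So they lie in $L_e^*$.

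(c) If $e$ takes a vertex, it owns that vertex. Otherwise $L_e^*$ contains a Steiner point outside every $Z_c$ with $e\to c$. Either $e$ owns this point or (b) applies. □

Call a plain member *short* if it owns fewer than two vertices.

**LEMMA 7.** *A short member $S$ owns exactly one vertex and is pinched by a member that takes from it. Each vertex of $L_S$ has a path to $\sigma$ that does not meet $Z_S$ again.*

**PROOF.** The layer $L_S$ consists of at least two Steiner points, each owned by $S$ or taken from it. So some member takes from $S$. By Lemma 6(a), $S$ owns a vertex $z$, and $z\in Z_c$ for every $c$ that takes from $S$. By Lemma 4 these members form a chain. If $b$ is the largest of them, then $L_S\subseteq Z_b$.

Take two internally disjoint paths from a terminal of $A_S$ to $\sigma$. Let $x_1,x_2\in L_S$ be their last vertices in $Z_S$. From $x_i$ onward, the path meets $L_b^*\subseteq Z_S$. Hence $x_i\in L_b^*$.

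Only $b$ can take $x_1$ or $x_2$, so one of them is $z$. Then $z\notin Z_c$ for $c<b$, and so $b$ is the only member that takes from $S$. Therefore $L_S=\{x_1,x_2\}\subseteq L_b$. Finally, every path from $Z_b^\circ$ to $\sigma$ meets $L_b^*\subseteq Z_S$, and so meets $L_S$. □

Call a member $e$ *rich* if it is plain and owns at least three vertices, or has a pivot and owns at least two vertices of $L_e^*$.

**LEMMA 8.** *If $S$ is short and $|A_S|\ge2$, then some member with inner set $A_S$ has a rich child.*

**PROOF.** Let $b$ pinch $S$, and put $t=t_b$ and $\rho=\rho_S(t)$. We begin with two observations.

First, let $e<S$. If $e\to c$, then $c<S$, because $t_e\in A_S$. If $c$ takes from $e$, then again $c<S$. Otherwise $c$ is incomparable with $S$ and $Z_c^\circ$ meets $L_S$, so $L_S\subseteq Z_c^\circ$ by Lemma 5(a). A path from Lemma 7 then gives a vertex of $L_c^*$ outside $Z_S$, contrary to $L_c^*\subseteq Z_e$.

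Call a vertex of $L_e$ *free* if it lies in no $Z_c$ with $c<S$ incomparable with $e$. We have shown that $e$ owns its free Steiner points, and that they lie outside $Z_c$ for every $c$ that takes from $e$.

Second, for each $x\in L_S$ fix $u\in A_b$ with $\delta(u,x)\le\rho_b(u)$, and put $m_x=\rho_b(u)$. By Lemma 4, $\delta(t,x)=\rho<m_x$. For $w\in A_S\setminus\{t\}$, two uses of (1) give $\delta(u,w)\ge2\max(m_x,\rho_S(w))+1$. Therefore
$$\delta(w,x)\ge\rho_S(w)+1,\quad\text{with equality only if }\rho_S(w)=m_x.\tag{3}$$

Let $S_1<\dots<S_\rho=S$ be the members up to $S$ whose inner sets contain $t$. Let $\Gamma_i$ be the set of vertices at distance $i$ from $t$ on shortest paths from $t$ to $L_S$. Then $\Gamma_\rho=L_S$. Also $\Gamma_i\subseteq L_{S_i}$ for $i\ge1$, since otherwise a vertex of $L_S$ would lie in $Z_S^\circ$.

Choose the least $j\ge0$ such that $A_{S_i}=A_S$ and $L_{S_i}=\Gamma_i$ whenever $j<i\le\rho$. Then $j<\rho$. Put
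$$T=S_{j+1},\qquad W=\bigcup_{w\in A_S\setminus\{t\}}B(w,\rho_T(w)-1).$$
Since $\rho_S(w)=\rho_T(w)+\rho-j-1$, inequality (3) shows that no vertex of $W$ is within $\rho-j$ of $L_S$.

We have $Z_T^\circ=W\cup B(t,j)$ and $L_T=\Gamma_{j+1}$. It follows that a path can leave $Z_T^\circ$ only from a vertex of $\Gamma_j$. Applying this to two internally disjoint paths from a terminal of $A_S\setminus\{t\}$ to $\sigma$ gives $|\Gamma_j|\ge2$. In particular $j\ge1$.

Every $c<S$ incomparable with $S_j$ has $Z_c\subseteq W$. So the vertices of $\Gamma_j$ are free Steiner points of $L_{S_j}$. Each has an *escape path*, which follows a shortest path to $L_S$ and then a path from Lemma 7. An escape path avoids $W$ and does not return to $Z_{S_j}$.

If $S_j$ has a pivot, then $\Gamma_j\subseteq L_{S_j}^*$, so $S_j$ is rich. Suppose that $S_j$ is plain and $L_{S_j}\ne\Gamma_j$. If nothing is taken from $S_j$, it owns its whole layer. Otherwise Lemma 6(a) gives it a vertex that is not free. Either way $S_j$ is rich.

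In the remaining case $S_j$ is plain and $L_{S_j}=\Gamma_j$. By the choice of $j$, there is a terminal in $A_S\setminus A_{S_j}$, and it lies outside $Z_{S_j}$. On a path from it to $\sigma$, let $\gamma\in\Gamma_j$ be the first vertex in $Z_{S_j}$, and let $z$ be the preceding vertex. The path has not yet left $Z_T^\circ$, so $z\in W$. Let $x\in L_S$ lie on the escape path of $\gamma$.

Consider any $w\in A_S$ with $\delta(w,z)\le\rho_T(w)-1$. Then $w\ne t$ and $\delta(w,x)\le\rho_S(w)+1$. By (3),
$$\rho_T(w)-1=m,\qquad\text{where } m=m_x-\rho+j\ge j+1.\tag{4}$$
Fix one such $w$. It lies in the inner set of a child $c\ne S_j$ of $T$, with $\rho_c(w)=m$. Since $\delta(w,t)\le m+1+j\le2m$, the pivot of $c$ is $t$.

The escape path of $\gamma$ shows that $z\in L_c^*$. If $z$ also lay in $Z_{c'}$ for another child $c'$ of $T$, then (4) would give two overlapping balls of equal radius, contrary to Lemma 4. So $z$ is free, and $c$ owns it.

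The balls of $c$ have their centers outside $Z_{S_j}$ and avoid its layer $\Gamma_j$. Hence $Z_c$ avoids $Z_{S_j}$, which contains $t$ and every $Z_e$ with $c\to e$. A second vertex of $L_c^*$ is therefore owned by $c$ or taken from it. If it is taken, Lemma 6(b) gives $c$ a vertex of $L_c^*$ that is not free. Thus $c$ is rich. □

**LEMMA 9.** $y-|C|+\eta\le s$.

**PROOF.** Count one owned vertex of $L_e^*$ for each member $e$ with a pivot, one owned vertex for each short member, and two for each other plain member. The total is $y$ minus the number of short members. Short members have distinct inner sets, by Lemmas 7 and 5(b). We find one more vertex for each short member $S$, unless $A_S=\{t\}$ with $t\in C$.

If $|A_S|\ge2$, use the extra vertex of the rich child in Lemma 8. Different $S$ give different children, because their parents have different inner sets.

Now let $A_S=\{t\}$ with $t\notin C$, and let $b$ take from $S$. By the definition of $C$, some member $e$ with a pivot has $t\in A_e$ and is not above $b$. Then $b\to e$ and $S<e$, so $L_S$ is a gate of $e$. Since $L_b^*\subseteq Z_S\subseteq Z_e$, Lemma 6(a) shows that $e$ owns a vertex $z\in Z_b$.

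The set $Z_b$ lies in this gate and its pocket, so $z\in L_e\setminus L_e^*$. No such vertex was counted above. If two short singletons gave the same $z$, they would give the same owner $e$. Their members $b$ would then be comparable by Lemma 4, and so would have the same pivot in $A_e$. Hence the two singletons would coincide.

So the layers contain at least $y-|C|$ Steiner points. If $\eta=1$, no two terminals are adjacent in $G$. A neighbor of the root is then a Steiner point, and by (1) it lies in no layer. □

The algorithm is given in Figure 1.

> 1. List the values $\lambda=\|u-w\|/i$, for distinct terminals $u,w$ and $1\le i\le n+k$, in increasing order.
> 2. Take the next value $\lambda$ and divide all distances by it.
> 3. Compute an optimal $D$ and an optimal packing. If their value exceeds $n+k$, return to Step 2.
> 4. Apply Lemma 2, and build the network of Lemma 3.
> 5. If it has at most $k$ Steiner points, output it. Otherwise return to Step 2.
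>
> **Fig. 1.** The algorithm for 2-connected networks.

**THEOREM 10.** *In any normed space, given the distances between the terminals, the algorithm in Figure 1 is a ratio-2 approximation for the bottleneck 2-connected Steiner network problem. It runs in time polynomial in $n$ and $k$. In every $\ell_p$ plane this ratio is optimal unless $P=NP$.*

**PROOF.** Let $G$ be an optimal network, with bottleneck $\lambda^*$ and graph distance $\delta$. Let $\lambda_0$ be the maximum of $\|u-w\|/\delta(u,w)$ over pairs of distinct terminals. Then $\lambda_0\le\lambda^*$, and $\lambda_0$ is listed in Step 1. After scaling by $\lambda_0$ we have $d\le\delta$ on the terminals.

For this value, Lemma 9 gives $y\le k+n$, and the network of Lemma 3 has at most $k$ Steiner points. So the algorithm stops at some $\lambda\le\lambda_0$, with bottleneck at most $2\lambda\le2\lambda^*$. Each step takes time polynomial in $n$ and $k$. The last statement is Theorem 1. □

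## 4. Arbitrary Connectivity Requirements

Let $(V,d)$ be a finite metric space of sites with costs $c\ge0$, and let $P\subseteq V$ be a set of terminals of cost zero. We are also given a budget $\beta$ and integers $r(u,v)\ge0$ for pairs of terminals. A feasible network is a simple graph on a set $O$ with $P\subseteq O\subseteq V$ and $c(O)\le\beta$, in which each pair $u,v$ is joined by $r(u,v)$ internally disjoint paths. We again minimize the bottleneck.

We use three known results.

**(A)** The vertices of a connected graph can be ordered, in polynomial time, so that consecutive vertices are at most three edges apart (Sekanina [15]).

**(B)** Mark some vertices of a graph. Any edge between unmarked vertices can be either deleted or contracted so as to preserve, for every marked pair, the maximum number of connecting paths that share no edge and no unmarked vertex (Chekuri and Korula [4], extending Hind and Oellermann [9]).

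**(C)** Suppose that a graph with nonnegative edge prices has a subgraph of price $\pi$ that meets given pairwise edge-connectivity requirements and degree bounds $\Delta_x$. Then we can find, in polynomial time, a subgraph that meets the requirements and has price at most $2\pi$ and degrees at most $2\Delta_x+3$ (Lau, Naor, Salavatipour, and Singh [14]).

**THEOREM 11.** *For finite metric spaces with arbitrary nonnegative site costs and arbitrary pairwise requirements, there is a polynomial-time approximation with performance ratio 800 that never exceeds the budget.*

**PROOF.** Feasibility can be tested by maximum flows. So we may try every distance as the optimum and keep the best feasible output. Assume that the optimum is 1, attained by a network $G$ on $O$. For $U\subseteq V$, let $U[\ell]$ be the graph on $U$ with all edges of length at most $\ell$. Call a pair of terminals *far* if its distance exceeds 792.

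*Choosing hubs.* Put $r_u=\max_v r(u,v)$. Scan the terminals in nonincreasing order of $r_u$, and make a terminal a *leader* if no earlier leader is within distance 2. Each terminal $u$ then has a leader $w(u)$ within distance 2 such that $r_{w(u)}\ge r_u$.

For a leader $w$, let $F_w$ consist of the $r_w+1$ cheapest sites in the unit ball around $w$. Let $F$ be the union of these sets. Put $\beta'=\beta-c(F)$, and let $c'$ equal zero on $F$ and $c$ elsewhere.

The unit balls of the leaders are disjoint, and the ball of $w$ contains at least $r_w+1$ points of $O$. Within each ball, move distinct points of $O\setminus F_w$ onto the points of $F_w\setminus O$. No point moves farther than 2 or becomes more expensive. The resulting set $O'$ contains $F$, and $c'(O')\le\beta'$.

*Connecting the hubs.* For each leader $w$, introduce a marked vertex $w^*$ adjacent to all of $F_w$. Let $u,v$ be a far pair with requirement $r$. After the moves, the interiors of their paths in $G$ become $r$ disjoint paths in $O'[6]$. In this graph, the first vertex of each path equals or is adjacent to every point of $F_{w(u)}$. The same holds for the last vertex and $F_{w(v)}$. Both hubs have more than $r$ points. So deleting fewer than $r$ sites cannot separate $w(u)^*$ from $w(v)^*$, and these vertices are joined by $r$ paths that share no site.

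Apply (B) to $O'[6]$ with the marked vertices added, until no two unmarked vertices are adjacent. The unmarked vertices now stand for disjoint connected subsets of $O'[6]$. By (A), each subset is spanned by a path in $O'[18]$. Take these paths and all edges at marked vertices. In the resulting graph each site has degree at most 3. For each far pair, it has $r(u,v)$ edge-disjoint paths from $w(u)^*$ to $w(v)^*$.

Now consider $V[18]$ with the marked vertices added. Give each edge $xz$ the price $c'(x)+c'(z)$, where marked vertices have cost zero. The graph just described is a subgraph of price at most $3\beta'$. By (C) we can compute a subgraph $H$ with the same path property, with price at most $6\beta'$, and with degree at most 9 at every site. Let $Y$ be the set of sites of degree at least 2 in $H$. Then $c'(Y)\le3\beta'$.

*Restoring the budget.* Use (A) to order each component of $Y[18]$ that has at least three vertices. Split each order into runs of three to five sites. Choose as *representative* of each run a site of least $c'$-cost. The representatives have total $c'$-cost at most $\beta'$. Each site in a run is within $4\cdot54=216$ of its representative.

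Let $U$ consist of $P$, $F$, and the representatives. Then $c(U)\le\beta$. We output $U[795]$.

*Feasibility.* Let $u,v$ have requirement $r$. If the pair is not far, then $uv$ is an edge. Moreover, $F_{w(u)}$ has at least $r+1$ points, all within 3 of $u$ and within 795 of $v$. This gives $r$ internally disjoint paths.

Suppose that the pair is far, and let $Q\subseteq U\setminus\{u,v\}$ separate it in $U[792]$. Let $g(x)$ be the distance from $x$ to the component of $u$ in $U[792]-Q$. Then $g(v)>792$, and every point of $U$ with $0<g\le792$ lies in $Q$.

Take $r$ edge-disjoint paths from $w(u)^*$ to $w(v)^*$ in $H$. Along each, successive sites are at most 18 apart, and $g$ goes from at most 3 to more than 789. So each path has at least 20 sites with $216<g\le576$, and all of them lie in runs. A site lies on at most four of the paths. Hence there are at least $5r$ such sites, with at least $r$ representatives. These representatives satisfy $0<g\le792$, so $|Q|\ge r$. Menger's theorem completes the proof. □

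## 5. Discussion

Squaring the tree of Wang and Du [16] gives ratio 4 for the 2-connected problem, and we know of no better ratio prior to Theorem 10. Exact algorithms for small $k$ appear in [1] and [2]. In the Euclidean plane, Theorems 1 and 10 close the gap between the lower bound $\sqrt2$ of [3] and this upper bound 4.

The Euclidean problem for trees behaves differently, since it admits ratio 1.866 [17]. Our results therefore show that, unless $P=NP$, tolerating one failure makes the problem strictly harder to approximate. They do not decide the conjecture in [16] that the best ratio for trees is $\sqrt3$.

Several ingredients come from earlier work. Khuller and Raghavachari [12] used the Frank–Tardos algorithm to approximate undirected vertex connectivity. The layers are a vertex version of the dual moats in [8]. Trying thresholds and choosing separated leaders follows Hochbaum and Shmoys [10]. Replacing Steiner components by paths or cycles is a known device in survivable relay placement; see Cohen and Nutov [5]. The new part of Section 3 is the count in Lemmas 4–9, which shows that every uncompensated overlap of layers is paid for by an exchange in Lemma 3.

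Theorem 11 contrasts with the minimum-cost problem for general vertex-connectivity requirements. That problem has no constant ratio unless NP has quasi-polynomial-time algorithms [13]. We have not tried to reduce the constant 800. It remains open whether ratio 2 is achievable for 3-connected networks. A cut can then have two pivots, and the proof of Lemma 4 no longer applies.
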